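# Common Learning over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many agents with a common prior each learn a parameter, drawn from a finite set, from private signals. The signals may take values in any spaces and may be arbitrarily dependent across agents and time. The agents can also send private messages along the noisy links of a directed network. They follow a protocol designed for their signal process, and the number of transmissions available per period grows without bound, however slowly. Which networks guarantee that the parameter becomes approximate common knowledge? We show that a network does so if and only if, of any two agents, at least one can reach the other. More generally, it guarantees common $q$-belief if and only if $q$ is below the smallest positive root of its *chain polynomial*, which is Shearer's threshold for the Lovász local lemma. For larger $q$ there is an i.i.d. signal process on which every protocol fails, even with perfect links. With no links, the threshold is the $1/n$ of Kajii and Morris.

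Keywords: Common learning, common belief, communication networks, critical path theorem.

JEL Classification Numbers: C72, D82, D83, D85.

## 1 Introduction

Suppose that each of $n$ agents learns the value of a parameter from her own signals. What must be true of the group for that value to become approximate common knowledge, whatever the signals happen to be? Cripps, Ely, Mailath, and Samuelson (2008), henceforth CEMS, call this outcome *common learning*. They prove that it is automatic when signals are finite and i.i.d. over time, and that it can fail with countably many signals. It can also fail under simple dependence over time (Cripps, Ely, Mailath, and Samuelson, 2013). This paper assumes nothing about the signals beyond individual learning, and looks instead at who can talk to whom.

The question matters for the reason CEMS give. Suppose that an investment pays $1$ if the parameter is $\theta$ and everyone invests, and otherwise costs an investor $c$. Joint investment in equilibrium requires common $q$-belief in $\theta$, where $q=c/(1+c)$. The level of common belief that a group can guarantee therefore determines which opportunities it can be sure to exploit.

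Unreliable communication is not an obvious remedy. It is the source of the trouble in Rubinstein's (1989) electronic mail game, and Steiner and Stewart (2011) show that it can destroy common learning that would have occurred in silence. Even accurate messages need not help. A listener whose own information makes a message surprising enough will put it down to noise. Speakers who fear such listeners lose confidence, and contagion can begin again.

We show that well-chosen messages avoid this, and we find exactly how much they can achieve on each directed network. Put agents who can reach one another into a group. Call a set of groups a *chain* if, of any two of its members, one can reach the other. Let

$$Z(q)=\sum_{\text{chains } C}(-q)^{|C|},$$

and let $q^*$ be the smallest positive root of $Z$. For every signal process with individual learning, some protocol makes the true parameter common $q$-belief, with probability tending to one, for all $q<q^*$. For each $q\in[q^*,1)$, there is an i.i.d. process on which no protocol does so, even if the links are noiseless and have unlimited capacity. Figure 1 gives examples.

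| Network on $n\ge2$ agents | $Z(q)$ | $q^*$ |
|---|---|---|
| No links | $1-nq$ | $1/n$ |
| Directed line $1\to2\to\cdots\to n$ | $(1-q)^n$ | $1$ |
| The same line with its middle link cut ($n$ even) | $2(1-q)^{n/2}-1$ | $1-2^{-2/n}$ |
| Star, with links all outward or all inward | $(1-q)(1-(n-1)q)$ | $1/(n-1)$ |
| $i\to j$ whenever $j\ge i+2$ | $Z_n=Z_{n-1}-qZ_{n-2}$ | $1/\big(4\cos^2\frac{\pi}{n+2}\big)$ |

Figure 1: The level of common belief that a network guarantees. In the last row $Z_0=1$ and $Z_1=1-q$.

A one-way line of noisy links thus suffices for common learning, although nobody ever receives an acknowledgment. Cutting its middle link lowers the guarantee from $1$ to less than $1.39/n$. A leader with a private link to each of the others does little better than silence. Reversing all links never changes the answer, since it leaves the chains unchanged.

The closest earlier result is the critical path theorem of Kajii and Morris (1997). It says that likely events are likely to be common $p$-belief, in every information structure, when the agents' thresholds satisfy $\sum_i p_i<1$. This is our condition for the network with no links. Proposition 2 extends their theorem, with the best constant, to every partial order of who knows what whom knows. Our use of a potential follows Ui (2001) and Oyama and Takahashi (2020). The potential itself is new, as is the family of examples showing that it cannot be improved.

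Frick, Iijima, and Ishii (2023) show that common learning is as fast as individual learning for finite i.i.d. signals. Chwe (2000) studies which networks permit coordination when agents learn their neighbors' types without error. Rospuskova, Tamuz, and Zhang (2026) study local coordination on infinite networks whose agents share conditionally independent binary signals within a radius. We allow arbitrary signals and noisy links, and we optimize over protocols.

Our guarantee is a worst case over signal processes, so a particular process may do better than $q^*$. The protocol depends on the process, which is commonly known. Agents follow the protocol mechanically, as they do in Rubinstein (1989). For two agents with countable signals, Section 5 obtains efficient investment with strategic messages as well. We do not prove this for larger networks.

## 2 A Model of Learning and Communication

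### 2.1 Individual Learning

There are $n\ge2$ agents and periods $t=1,2,\dots$. A *signal process* consists of a finite set $\Theta$, a probability space $(\Omega,P)$ carrying a parameter with full support on $\Theta$, and an increasing sequence of $\sigma$-fields $(\mathscr H_{it})_t$ for each agent $i$. The field $\mathscr H_{it}$ represents her signals through period $t$. We write $\{\theta\}$ for the event that the parameter is $\theta$, and $P^\theta$ for the conditional measure. Relations between events are understood up to null sets.

**Assumption 1 (Individual Learning)** *For all $i$ and $\theta$, $P(\theta\mid\mathscr H_{it})\to1$ in $P^\theta$-probability.*

Agent $i$ *guesses* $\theta$ on the event $G^\theta_{it}=\{P(\theta\mid\mathscr H_{it})>1/2\}$. These events are disjoint for distinct $\theta$. Let $M^\theta_t=\bigcup_i\big(G^\theta_{it}\,\triangle\,\{\theta\}\big)$ be the event that someone is mistaken about $\theta$. Assumption 1 implies

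$$P(M_t^\theta)\to0.\tag{1}$$

### 2.2 Communication

A *network* is a directed graph on the agents. Write $j\preceq i$ if $j=i$ or there is a directed path from $j$ to $i$.

**Assumption 2 (Links)** *Each link has two inputs and finitely many outputs, and the two inputs induce different output distributions. Only the receiver sees the output. Noise is independent across links and uses, and independent of the parameter and signals. After the period-$t$ signals arrive, each link can be used $m_t$ times in succession, where $m_t\to\infty$.*

For example, each link may flip each bit with probability $0.49$. A *protocol* specifies every input as a possibly random function of what the sender knows at that moment. We enlarge $\Omega$ to carry the noise and randomization, denoted collectively by $\xi$. Agents forget nothing, and $\mathscr G_{it}$ is agent $i$'s information at the end of period $t$. Every protocol satisfies

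$$\mathscr H_{it}\subset\mathscr G_{it}\subset\sigma(\xi)\vee\bigvee_{j\preceq i}\mathscr H_{jt},\tag{2}$$

with $\xi$ independent of the parameter and signals. Our negative result uses only (2), so it also covers perfect links of unlimited capacity.

### 2.3 Common Learning

Fix thresholds $p\in(0,1)^n$ and information fields $\mathscr G_1,\dots,\mathscr G_n$. Let

$$B^p(E)=\bigcap_i\{P(E\mid\mathscr G_i)\ge p_i\},\qquad C^p(E)=\bigcap_{r\ge1}[B^p]^r(E).$$

The event $E$ is *common $p$-belief* on $C^p(E)$. An event $F$ is *$p$-evident* if $F\subset B^p(F)$. We use the standard fact that $C^p(E)$ is the largest $p$-evident event contained in $B^p(E)$ (Monderer and Samet, 1989; Kajii and Morris, 1997). In particular, it contains every $p$-evident subset of $E$. A subscript $t$ indicates the fields $\mathscr G_{it}$, and a scalar $q$ stands for $(q,\dots,q)$.

**Definition 1 (Common Learning)** *The agents* commonly $p$-learn *if $P^\theta(C_t^p(\theta))\to1$ for every $\theta$. They* commonly learn *if they commonly $q$-learn for all $q<1$. A network* guarantees *either property if every signal process satisfying Assumption 1 admits a protocol that delivers it.*

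### 2.4 Special Cases: No Links and a Single Chain

A *group* is an equivalence class of agents under $i\preceq j\preceq i$. The set $\mathcal K$ of groups is partially ordered by $\preceq$. Let $\bar p_k=\max_{i\in k}p_i$. For $U\subset\mathcal K$, define

$$Z_U(p)=\sum_{\text{chains }C\subset U}\ \prod_{k\in C}(-\bar p_k),\qquad Z=Z_{\mathcal K},$$

where the empty chain contributes $1$.

**Definition 2 (Subcritical Thresholds)** *The vector $p$ is* subcritical *if $Z_U(p)>0$ for every $U\subset\mathcal K$.*

With no links, $Z_U(p)=1-\sum_{i\in U}p_i$, and $p$ is subcritical exactly when $\sum_ip_i<1$. At the other extreme, if $\mathcal K$ is a chain, then $Z_U(p)=\prod_{k\in U}(1-\bar p_k)$ and every $p$ is subcritical.

## 3 Necessary and Sufficient Conditions for Common Learning

### 3.1 The Characterization

The following is the main result.

**Proposition 1** *Under Assumption 2, a network guarantees common $p$-learning if and only if $p$ is subcritical. More precisely:*

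*(i) If $p$ is subcritical, then for every signal process satisfying Assumption 1 there are a protocol and events $F_t^\theta\subset\{\theta\}$, $p$-evident at time $t$, with $P^\theta(F^\theta_t)\to1$ for every $\theta$.*

*(ii) If $p$ is not subcritical, then for every $T\ge1$ there is a signal process satisfying Assumption 1, with $\Theta=\{\theta,\theta'\}$ and countable signals that are i.i.d. over time given the parameter, such that under every protocol*

$$P^\theta(C_t^p(\theta))\le e^{-\sqrt{Tt}}\qquad\text{for all }t\ge1.$$

For large $T$, the probability in (ii) that $\theta$ is *ever* common $p$-belief is as small as we please.

**Corollary 1** *Let $q^*$ be the smallest positive root of $Z(q)$. Under Assumption 2, a network guarantees common $q$-learning if and only if $q<q^*$. For each process, one protocol serves for all $q<q^*$. The network guarantees common learning if and only if $i\preceq j$ or $j\preceq i$ for all agents $i,j$. Otherwise $q^*\le1/2$.*

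The proof also gives a static result that involves no communication. Call information fields *ordered* if $\mathscr G_j\subset\mathscr G_i$ whenever $j\preceq i$.

**Proposition 2 (Ordered Critical Path Theorem)** *If information is ordered and $p$ is subcritical, then every event $E$ satisfies*

$$P(C^p(E))\ \ge\ 1-\frac{1-P(E)}{Z(p)}.$$

*The constant $1/Z(p)$ cannot be lowered. If $p$ is not subcritical, there are finite ordered information structures with $P(E)$ arbitrarily close to $1$ and $C^p(E)=\varnothing$.*

**Remark 1 (The local lemma)** Join two groups by an edge if neither can reach the other. Chains are the independent sets of this graph. Definition 2 is therefore Shearer's (1985) condition, which is the exact form of the Lovász local lemma. That condition holds whenever the maximum degree is $\Delta$ and all thresholds are at most $1/(e(\Delta+1))$ (see Scott and Sokal, 2005). Hence $q^*>1/(e(\Delta+1))$, however many agents there are. Our proofs do not use the local lemma. ♦

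### 3.2 Outline of the Proof

Consider two agents and one link, from 1 to 2. We look for sets of types $A_1,A_2$ with unequal demands. Types in $A_1$ must be nearly sure of $A_2$, but types in $A_2$ need only assign some small probability $\gamma$ to $A_1$. The two thresholds can sum to less than one, so the argument of Kajii and Morris supplies likely sets of this kind.

Agent 1 now reports whether he is in $A_1$. If the noise is small relative to $\gamma$, no type in $A_2$ can dismiss the report, and her belief in $A_1$ jumps to nearly one. The report that works is thus a statement about the speaker's whole hierarchy of beliefs.

In a general network, each agent hears whether everyone upstream of her is in his set. She must then be confident that *all* agents are in their sets, conditional on this news. The requirement is not monotone in the sets, so we obtain them from a potential (Section 3.4). The potential charges each group a price, and the prices sum to $1-Z(p)$ (Section 3.3). Section 3.5 shows that noisy reports are enough.

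For the converse, we expand $1/Z(p)$ as a sum over words and use the words as states (Section 4). Contagion spreads from the empty word to all the others. When $p$ is not subcritical the sum diverges, so an arbitrarily unlikely state infects everything.

### 3.3 Preliminary Results: Prices and Words

Define the *price* of group $k$ as $\alpha_k=\bar p_kZ_{\{l:\,l\succ k\}}(p)$. Sorting nonempty chains by their least element gives

$$\alpha_k=\bar p_k\Big(1-\sum_{l\succ k}\alpha_l\Big),\qquad Z(p)=1-\sum_k\alpha_k.\tag{3}$$

The first equation determines the prices uniquely, starting from the maximal groups.

A *word* is a finite sequence of groups in which no letter $k$ is immediately followed by a letter $l\succeq k$. Give letter $k$ the weight $x_k=\bar p_k/(1-\bar p_k)$, and give a word the product of the weights of its letters. The empty word $\emptyset$ has weight $1$. Let $W(p)\le\infty$ be the total weight of all words. The next lemma is a case of a classical inversion formula (Cartier and Foata, 1969; Carlitz, Scoville, and Vaughan, 1976). We include the short proof.

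**Lemma 1** *The following are equivalent: (a) $p$ is subcritical; (b) $Z(p)>0$ and all $\alpha_k>0$; (c) $W(p)<\infty$. When they hold, $W(p)=1/Z(p)$.*

**Proof.** That (a) implies (b) is immediate. Let $W_k$ be the weight of the words beginning with $k$, so that

$$W_k=x_k\Big(1+\sum_{l\not\succeq k}W_l\Big).\tag{4}$$

Under (b), equation (3) shows that the positive numbers $\alpha_k/Z(p)$ also solve (4). By induction on $L$, the words of length at most $L$ beginning with $k$ weigh at most $\alpha_k/Z(p)$. This gives (c).

Under (c), we have $W=1+\sum_lW_l$, and (4) rearranges to $W_k=\bar p_k(W-\sum_{l\succ k}W_l)$. Thus $\alpha_k=W_k/W$ and $Z(p)=1/W>0$. The same argument applies to any $U\subset\mathcal K$, whose words are among those of $\mathcal K$. This gives (a). ■

The subcritical set is open by (a), and closed under lowering thresholds by (c). The subcritical scalars therefore form an interval $(0,\hat q)$, on which $Z>0$. As $q\uparrow\hat q$ we have $W(q)\to\infty$. This follows from monotone convergence if $\hat q<1$, and from $x_k\to\infty$ if $\hat q=1$. Hence $Z(\hat q)=0$, and

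$$q\text{ is subcritical}\iff q<q^*.\tag{5}$$

### 3.4 Preliminary Results: Sets That Sustain Themselves

In this subsection $\mathscr F_1,\dots,\mathscr F_n$ are arbitrary $\sigma$-fields. A *profile* is a list $A=(A_i)_i$ with $A_i\in\mathscr F_i$. Given a bounded measurable $\varphi:\Omega\times\{0,1\}^n\to\mathbb R$, let

$$\Phi(A)=\mathbb E\big[\varphi(\omega,\mathbf 1_{A_1},\dots,\mathbf 1_{A_n})\big].$$

Let $\Delta_i(A)$ be the change in the integrand when its $i$th indicator is switched from $0$ to $1$. It does not depend on $A_i$.

**Lemma 2** *For every profile $G$ there is a profile $A$ with $\Phi(A)\ge\Phi(G)$ such that, for all $i$, $A_i\subset G_i$ and $\mathbb E[\Delta_i(A)\mid\mathscr F_i]\ge0$ on $A_i$.*

**Proof.** Start from $G$ and cycle through the agents forever. At $i$'s turn, delete from her current set the event on which the current value of $\mathbb E[\Delta_i\mid\mathscr F_i]$ is negative. No step lowers $\Phi$. The sets decrease to a profile $A$, and at each state the indicators are eventually constant. By dominated convergence, $\Phi$ and the conditional expectations converge to their values at $A$. On $A_i$, the conditional expectation was nonnegative at every one of $i$'s turns, and so is its limit. ■

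Write $A_N=\bigcap_jA_j$ and $A_{\preceq i}=\bigcap_{j\preceq i}A_j$, and similarly $A_{\preceq k}$ for a group $k$.

**Lemma 3** *Let $p$ be subcritical, $\gamma\ge0$, and $z=Z(p)-n\gamma>0$. Given an event $E$ and a profile $G$, let $M=\bigcup_i(G_i\triangle E)$. There is a profile $A$ with $A_i\subset G_i$ for all $i$ such that*

$$P(E\cap A_N\mid\mathscr F_i)\ \ge\ p_i\,P(A_{\preceq i}\mid\mathscr F_i)+\gamma\qquad\text{on }A_i,\tag{6}$$

$$P(E\setminus A_N)+P(M\setminus E)\ \le\ P(M)/z.\tag{7}$$

**Proof.** Apply Lemma 2 to

$$\varphi(\omega,s)=\mathbf 1_E(\omega)\prod_js_j-\sum_{k\in\mathcal K}\alpha_k\prod_{j\preceq k}s_j-\gamma\sum_js_j.$$

Let $i$ belong to group $k$, and set $u=P(E\cap A_N\mid\mathscr F_i)$ and $v=P(A_{\preceq i}\mid\mathscr F_i)$. On $A_i$ we obtain

$$u\ \ge\ \sum_{l\succeq k}\alpha_lP(A_{\preceq l}\mid\mathscr F_i)+\gamma\ \ge\ \alpha_kv+u\sum_{l\succ k}\alpha_l+\gamma,$$

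because prices are positive and $A_{\preceq l}\supset E\cap A_N$. By (3), $1-\sum_{l\succ k}\alpha_l=\alpha_k/\bar p_k$, and this number lies in $(0,1]$. Dividing by it gives $u\ge\bar p_kv+\gamma$, which implies (6).

At the profile $A$, the integrand equals $z$ on $E\cap A_N$ and is nonpositive elsewhere. So $\Phi(A)\le zP(E\cap A_N)$. At the profile $G$, the integrand equals $z\mathbf 1_E$ off $M$ and is at least $z-1$ on $M$. So

$$\Phi(G)\ge zP(E)-P(M)+zP(M\setminus E).$$

Now $\Phi(A)\ge\Phi(G)$ gives (7). ■

**Proof of the bound in Proposition 2.** Take $\mathscr F_i=\mathscr G_i$, $G_i=\Omega$, and $\gamma=0$, so that $M=\Omega\setminus E$. Since information is ordered, $A_{\preceq i}\in\mathscr F_i$. Then (6) shows that $E\cap A_N$ is $p$-evident. By (7), its complement has probability at most $(1-P(E))/Z(p)$. ■

### 3.5 Proof of Proposition 1(i)

**The code.** Messages are the elements of $\Theta$ and a null message $\bot$. Once each message is assigned an input string, let $Q(y\mid\mu)$ be the probability of output string $y$ given message $\mu$. We suppress the dependence of $Q$, and of the sets below, on the link.

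**Lemma 4** *For each $\eta\in(0,1)$ there are input strings of a common length $O(1+\log(1/\eta))$ and sets $Y_\theta$ of output strings such that $Q(Y_\theta\mid\theta)\ge1-\eta$ and, for all $y\in Y_\theta$ and $\mu\ne\theta$,*

$$Q(y\mid\theta)>0\quad\text{and}\quad Q(y\mid\mu)\le\eta\,Q(y\mid\theta).\tag{8}$$

**Proof.** Use $|\Theta|$ blocks of length $d$. Encode $\theta$ by ones in its own block and zeros elsewhere, and encode $\bot$ by zeros. Let $Y_\theta$ be the set of $y$ satisfying (8) for all $\mu\neq\theta$.

The output distributions $f_0,f_1$ of a single use differ, so $\rho=\sum_o\sqrt{f_0(o)f_1(o)}<1$. Any two codewords differ in at least $d$ places. Hence

$$1-Q(Y_\theta\mid\theta)\le\sum_{\mu\ne\theta}\sum_y\sqrt{Q(y\mid\theta)Q(y\mid\mu)/\eta}\le|\Theta|\rho^d/\sqrt\eta,$$

which is at most $\eta$ for $d$ of the stated order. ■

**One period of communication.**

**Lemma 5** *Let $p'$ be subcritical and $0<\eta<Z(p')/n^3$. Suppose that $m_t$ uses suffice to send $n-1$ messages with the code of Lemma 4. Whatever was done in earlier periods, there are a rule for period $t$ and events $F^\theta\subset\{\theta\}$ that are $(1-n^3\eta)p'$-evident at time $t$ and satisfy*

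$$P(\{\theta\}\setminus F^\theta)\le\frac{P(M^\theta_t)}{Z(p')-n^2\eta}+n^3\eta.\tag{9}$$

**Proof.** Let $\mathscr F_i$ be all that $i$ knows when period-$t$ communication begins, including earlier messages. For each $\theta$, apply Lemma 3 with thresholds $p'$, $\gamma=n\eta$, $E=\{\theta\}$, and $G_i=G^\theta_{it}$. The resulting sets $A_i^\theta$ are disjoint for distinct $\theta$.

There are $n-1$ rounds. In each round, agent $i$ sends one message on each outgoing link. She sends $\theta$ if the state is in $A_i^\theta$ and every output she has received in earlier rounds of this period lies in $Y_\theta$. If there is no such $\theta$, she sends $\bot$. There are at most $n^3$ transmissions in all.

Fix $\theta$ and drop it as a superscript. Let $K$ be the event that all outputs lie in $Y_\theta$, and let

$$F=\{\theta\}\cap A_N\cap K.$$

Let $R_i$ be the list of outputs that $i$ receives, so that $\mathscr G_{it}=\mathscr F_i\vee\sigma(R_i)$. Fix a list $r$ all of whose entries lie in $Y_\theta$, and put $Q^*(r)=\prod_{y\text{ in }r}Q(y\mid\theta)>0$. Let $\mathscr F$ be generated by the parameter and everything that happened before the first round. We claim that

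$$P(R_i=r,\ K\mid\mathscr F)\ge(1-n^3\eta)Q^*(r)\qquad\text{on }A_N,\tag{10}$$

$$P(R_i=r\mid\mathscr F)\le Q^*(r)\qquad\text{everywhere},\tag{11}$$

$$P(R_i=r\mid\mathscr F)\le n\eta\,Q^*(r)\qquad\text{on }A_i\setminus A_{\preceq i}.\tag{12}$$

To verify these, reveal the transmissions one at a time in chronological order. On $A_N$, every message is $\theta$ as long as every earlier output has been in $Y_\theta$. Each transmission to $i$ then contributes a factor $Q(y\mid\theta)$, and each other transmission a factor at least $1-\eta$. This gives (10). Whatever is sent, (8) bounds the probability of each entry $y$ of $r$ by $Q(y\mid\theta)$. This gives (11).

For (12), choose $j\preceq i$, $j\neq i$, such that the state is not in $A_j$. Choose a path $j=j_0\to\cdots\to j_d=i$ with $d\le n-1$, and consider the transmission from $j_{s-1}$ to $j_s$ in round $s$, for $s=1,\dots,d$. If $R_i=r$, the last of these has output in $Y_\theta$. The first of them with output in $Y_\theta$ cannot have carried the message $\theta$: either its sender is $j$, or its sender has already received an output outside $Y_\theta$.

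For a fixed $s$, requiring an output in $Y_\theta$ from a message $\mu\neq\theta$ multiplies the bound (11) by $\eta$. This follows from (8) if the receiver is $i$, and from $Q(Y_\theta\mid\mu)\le\eta$ otherwise. Summing over $s$ gives (12).

Now let $u=P(\{\theta\}\cap A_N\mid\mathscr F_i)$ and $v=P(A_{\preceq i}\mid\mathscr F_i)$. On $A_i\cap\{R_i=r\}$, Bayes' rule and (10)–(12) give

$$P(F\mid\mathscr G_{it})=\frac{P(F,\ R_i=r\mid\mathscr F_i)}{P(R_i=r\mid\mathscr F_i)}\ge(1-n^3\eta)\frac{u}{v+n\eta}\ge(1-n^3\eta)p_i'.$$

The last step is (6). The events $A_i\cap\{R_i=r\}$ cover $F$, so $F$ is evident as claimed. Finally, $P(K\mid\mathscr F)\ge1-n^3\eta$ on $A_N$, and (7) then gives (9). ■

**The protocol.** Let $p$ be subcritical. By openness, there is a subcritical $p'$ that is strictly larger in every coordinate. Since $m_t\to\infty$, we can use codes with $\eta_t\to0$. Apply Lemma 5 in every sufficiently late period. Eventually $(1-n^3\eta_t)p'\ge p$, and the right side of (9) tends to zero by (1). This proves Proposition 1(i). ■

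**Proof of Corollary 1.** The first claim is Proposition 1 together with (5). Part (ii) of that proposition is proved in Section 4.

For a single protocol, apply Lemma 5 in period $t$ with $p'=q_t$. Let $q_t\uparrow q^*$ so slowly that both $\eta_t/Z(q_t)$ and $\max_\theta P(M_t^\theta)/Z(q_t)$ tend to zero.

If all agents are comparable, then $Z(q)=(1-q)^{|\mathcal K|}$ and $q^*=1$. If $U$ consists of two incomparable groups, then $Z_U(q)=1-2q$, so $q^*\le1/2$. ■

**Remark 2 (Speed)** Apart from transmission errors, (9) bounds the probability that common belief fails by a constant times the probability of an individual mistake. The number of channel uses needed for a given accuracy depends on the network, the links, $p$, and $|\Theta|$. It does not otherwise depend on the signal process or on the date. ♦

## 4 A Counterexample for Every Other Threshold

**Words as states.** Fix $p$ and a finite number $D<W(p)$. By monotone convergence, we can choose $p'<p$ (in every coordinate) and $L\ge1$ so that the set $V$ of words of length at most $L$ has total weight greater than $D$ when weights are computed from $p'$. We call $V$, with these weights, a *word structure*.

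When the word is $w$, the agents in group $k$ observe $\sigma_k(w)$. This is the word left after deleting the longest final segment of $w$ whose letters are all $\succeq k$. If $k\preceq l$, then $\sigma_k(w)=\sigma_k(\sigma_l(w))$, so information is ordered. A *$k$-cell* is a subset of $V$ on which $\sigma_k$ takes a given value. With two agents and no links, words alternate between the two letters, and we recover a version of the electronic mail game.

Number the groups so that $k\prec l$ implies that $k$ has the smaller number. Say that $w'$ is *earlier* than $w$ if its vector of letter counts is lexicographically smaller.

**Lemma 6** *(a) In every $k$-cell, the words ending in $k$ carry at most the fraction $\bar p'_k$ of the weight, and each is later than every word of the cell that does not end in $k$. (b) If $k$ is a maximal group, the $k$-cell of the empty word is $\{\emptyset,k\}$.*

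**Proof.** The words of a cell consist of a common stem, which does not end in a letter $\succeq k$, followed by letters $\succeq k$. No such letter may follow $k$. After the stem, therefore, $k$ can appear only in last place.

Deleting the last letter maps the words of the cell that end in $k$ injectively into those that do not. It divides their weights by $\bar p_k'/(1-\bar p_k')$, which gives the bound. A word of the cell ending in $k$ has one more $k$ than any word of the cell that does not. The two have equal counts of every letter with a smaller number. This proves (a).

For (b), a word in that cell contains only the letter $k$, and $k$ cannot follow itself. ■

**Lemma 7** *Let a $V$-valued random word $w$ be defined on an event $S$. Suppose that each agent $i$, in group $k$ say, knows whether $S$ holds, and that on $S$ she knows $\sigma_k(w)$ and $P(w\text{ ends in }k\mid\mathscr G_i)\le\bar p'_k$. If $F$ is $p$-evident and $F\cap S\cap\{w=\emptyset\}$ is null, then $F\cap S$ is null.*

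**Proof.** Suppose not, and take an earliest $w^*\in V$ for which $F\cap S\cap\{w=w^*\}$ is not null. Then $w^*$ has a last letter $k$. Choose $i\in k$ with $p_i=\bar p_k$. The event $S\cap\{\sigma_k(w)=\sigma_k(w^*)\}$ belongs to $\mathscr G_i$. By Lemma 6(a) and the choice of $w^*$, on this event $F$ occurs only if $w$ ends in $k$. So $P(F\mid\mathscr G_i)\le\bar p'_k<p_i$ there. This contradicts the evidence of $F$. ■

**Proof of the rest of Proposition 2.** Let $\Omega=S=V$, with probabilities proportional to weights, and let $E=V\setminus\{\emptyset\}$. Then $1-P(E)$ is the reciprocal of the total weight, which exceeds $D$.

At the empty word, a maximal group $k$ assigns probability $\bar p_k'<\bar p_k$ to $E$, by Lemma 6(b). So $\emptyset\notin C^p(E)$, and Lemma 7 gives $C^p(E)=\varnothing$. By Lemma 1, $D$ can be arbitrarily close to $1/Z(p)$ if $p$ is subcritical, and arbitrarily large otherwise. ■

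**Proof of Proposition 1(ii).** Now $W(p)=\infty$. For $b=1,2,\dots$, choose a word structure $V_b$ whose total weight $D_b$ satisfies

$$D_b>2^{\,T4^b+1}/\min_ip_i.\tag{13}$$

Let $\lambda$ be the distribution on pairs $(b,w)$ that picks $b$ with probability $2^{-b}$ and then picks $w\in V_b$ in proportion to its weight. Let $\nu$ pick $(b,\emptyset)$ with probability $2^{-b}$. Let $*$ be a further symbol.

The two parameters are equally likely. In each period there is an independent draw, distributed as

$$\lambda\quad\text{under }\theta,\qquad\qquad\tfrac12\lambda+\tfrac14\nu+\tfrac14\delta_*\quad\text{under }\theta'.$$

Everyone sees $*$ when it is drawn. When $(b,w)$ is drawn, group $k$ sees $(b,\sigma_k(w))$. Almost surely, $*$ eventually appears if and only if the parameter is $\theta'$. Assumption 1 therefore holds by martingale convergence.

Fix any protocol. The signals are ordered, so (2) gives $\mathscr H_{it}\subset\mathscr G_{it}\subset\mathscr H_{it}\vee\sigma(\xi)$. Since $\xi$ is independent of the parameter and the draws, beliefs about these are the same given $\mathscr G_{it}$ as given $\mathscr H_{it}$.

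Fix $s\le t$ and $b$ with $T4^b\ge t$. Let $S$ be the event that draw $s$ has index $b$, and let $w$ be its word. Given $S$ and the parameter, $w$ is independent of the other draws. Its law is proportional to the weights, except that under $\theta'$ the empty word receives extra weight. By Lemma 6(a), the hypotheses on beliefs in Lemma 7 hold given either parameter, and hence also unconditionally.

Next let $k$ be a maximal group, and let $i\in k$ have $p_i=\bar p_k$. On $S\cap\{w=\emptyset\}$, her signal in period $s$ is $(b,\emptyset)$. By Lemma 6(b), this signal has probability at most $2^{-b}/((1-p_i)D_b)$ under $\theta$. It has probability at least $2^{-b}/4$ under $\theta'$. Each of her other signals is at most twice as likely under $\theta$ as under $\theta'$. By (13), her posterior odds on $\theta$ are at most

$$\frac{2^{t+1}}{(1-p_i)D_b}<\frac{p_i}{1-p_i}.$$

Thus $C^p_t(\theta)$ excludes $S\cap\{w=\emptyset\}$. By Lemma 7, it excludes $S$.

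Common $p$-belief in $\theta$ at time $t$ therefore requires that none of the $t$ draws have an index with $T4^b\ge t$. Under $\theta$, each draw has such an index with probability $1$ if $t\le4T$, and with probability at least $\sqrt{T/t}$ otherwise. Hence $P^\theta(C_t^p(\theta))\le e^{-\sqrt{Tt}}$. ■

## 5 The Investment Game

Fix $\theta$. In the *date-$t$ game*, each agent invests or waits at the end of period $t$. Waiting pays $0$. Investing pays agent $i$ the amount $1$ if the parameter is $\theta$ and all agents invest, and $-c_i<0$ otherwise. Let $p_i=c_i/(1+c_i)$. A sequence of Bayesian Nash equilibria of these games is *asymptotically efficient* if, with probability tending to one, everyone invests when the parameter is $\theta$ and nobody invests otherwise.

Mistaken investment vanishes in any sequence of equilibria. Let $I_i$ be the event that $i$ invests with positive probability. On $I_i$ she assigns probability at least $p_i$ to $\theta$. Since she knows whether $I_i\setminus G^\theta_{it}$ holds,

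$$P(I_i\setminus\{\theta\})\le P(M_t^\theta)+P(I_i\setminus G_{it}^\theta)\le(1+1/p_i)P(M^\theta_t)\to0.\tag{14}$$

**Corollary 2** *Under Assumption 2, $p$ is subcritical if and only if, for every signal process satisfying Assumption 1 and every $\theta$, some protocol admits asymptotically efficient equilibria.*

**Proof.** In any equilibrium, $\bigcap_iI_i$ is $p$-evident and contained in $B_t^p(\theta)$. Proposition 1(ii) thus rules out efficiency when $p$ is not subcritical.

Conversely, start from $I_i^0=\Omega$ and set

$$I_i^{r+1}=\Big\{P\Big(\{\theta\}\cap\bigcap_{j\ne i}I_j^r\ \Big|\ \mathscr G_{it}\Big)\ge p_i\Big\}.$$

These sets decrease to the investment sets of an equilibrium. By induction, they all contain the event $F_t^\theta$ of Proposition 1(i). Together with (14), this gives efficiency. ■

With two agents, no commitment to a protocol is needed. In the *date-$t$ cheap-talk game* there is no earlier communication. Agent 1 freely chooses a string of $m_t$ inputs, agent 2 sees the outputs, and both then invest or wait.

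**Proposition 3** *Suppose there are two agents, signals are countable, Assumptions 1 and 2 hold, and the link from 1 to 2 gives every output positive probability under both inputs. Then for all $c_1,c_2>0$, the cheap-talk games have asymptotically efficient equilibria.*

This covers the counterexample of CEMS, in which, without communication, one of the parameters does not become common $q$-belief at any late date when $q$ is high.

**Proof.** Choose $p'\in(p_1,1)$ and $\gamma>0$ with $z=1-p'-\gamma>0$. Apply Lemma 2, with $\mathscr F_i=\mathscr H_{it}$ and $G_i=G^\theta_{it}$, to

$$\varphi=\mathbf 1_{\{\theta\}}s_1s_2-p's_1-\gamma s_2-c_2(1-\mathbf 1_{\{\theta\}})s_2.$$

Writing $h_i$ for signal histories, we obtain sets with

$$P(\{\theta\}\cap A_2\mid h_1)\ge p'\quad\text{on }A_1,$$

$$P(\{\theta\}\cap A_1\mid h_2)\ge\gamma+c_2(1-P(\theta\mid h_2))\quad\text{on }A_2.$$

Moreover, $zP(\{\theta\}\cap A_1\cap A_2)\ge\Phi(A)\ge\Phi(G)\ge zP(\theta)-(1+c_2)P(M_t^\theta)$. So $P^\theta(A_1\cap A_2)\to1$.

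Let $Q_1$ and $Q_0$ be the output laws when agent 1 sends all ones and all zeros. As in Lemma 4, there are $\eta_t\to0$ such that $Y=\{y:Q_0(y)\le\eta_tQ_1(y)\}$ has $Q_1(Y)\ge1-\eta_t$.

Restrict agent 1 to mixtures of "send ones and invest" and "send zeros and wait," and force him to take the first on $A_1$. Given $h_2$, let $a$ be the probability that he invests and the parameter is $\theta$. Let $a'$ be the probability that he invests and it is not. Agent 2's gain from investing after output $y$ is a positive multiple of

$$(a-c_2a')\,Q_1(y)-c_2(1-a-a')\,Q_0(y).\tag{15}$$

She therefore always has a best reply that is nondecreasing in $Q_1(y)/Q_0(y)$, and we restrict her to such strategies. Both strategy sets are convex and compact in the product topology, and the payoff of each type is continuous. Glicksberg's (1952) fixed point theorem gives an equilibrium of the restricted game.

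For large $t$, neither restriction on agent 1 binds. On $A_2$ we have $a-c_2a'\ge\gamma$, so (15) is positive for $y\in Y$ once $c_2\eta_t<\gamma$. A type in $A_1$ who sends ones and invests then succeeds with probability at least $p'(1-\eta_t)\ge p_1$. He is therefore willing to invest.

No other string helps an investing type. The likelihood ratio $Q_1(y)/Q_0(y)$ is a product of independent factors, one for each use, and each factor is stochastically larger under input $1$ than under input $0$. Since agent 2's strategy is monotone, sending all ones maximizes the probability that she invests. A waiting type is indifferent among strings.

The profile is thus an equilibrium of the unrestricted game. Under $\theta$, both agents invest with probability at least $(1-\eta_t)P^\theta(A_1\cap A_2)\to1$, and (14) completes the proof. ■
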